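\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}

\newcommand{\R}{\mathbb R}
\newcommand{\rn}{{\mathbb R^n}}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Var}{Var}

\title{Schr\"odinger convex optimization in classical polynomial time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convexity makes minimization tractable. Lee showed that, on a quantum computer, this remains true for the minimum eigenvalue of $h=-\Delta+V$ on $\rn$, provided the convex potential $V$ is smooth and has a steep wall. We give a classical randomized algorithm that needs neither assumption. It reaches relative error $\epsilon$ in time polynomial in $n$, $1/\epsilon$ and the \emph{logarithms} of the height and width parameters of $V$. A second classical algorithm is polynomial in these parameters and reaches additive error $\epsilon$ at a cost proportional to $\epsilon^{-2}$, up to logarithms. We prove that this exponent is optimal and that quantum queries can at best halve it. As an application, we obtain a fully polynomial randomized approximation scheme for the lowest frequency of any convex drum given by a membership oracle. In contrast, the problem becomes QMA-hard when $-\Delta$ is replaced by a general convex function of momentum.
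\end{abstract}

\setcounter{tocdepth}{2}
\tableofcontents

\section*{Part I: Introduction and results}
\addcontentsline{toc}{section}{Part I: Introduction and results}

\section{Introduction}

Convexity is one of the few general reasons for a high-dimensional problem to be easy. Lee~\cite{Lee25} carried this principle to a quantum objective with \emph{Schr\"odinger convex optimization}, the problem of computing the ground energy $\lambda_0$ of
\[
h=-\Delta+V
\]
for a convex potential $V$ on $\rn$. The main theorem of~\cite{Lee25} is an adiabatic quantum algorithm for this problem. It applies to smooth potentials with controlled derivatives and a steep wall. Its running time is polynomial in $n$, $1/\epsilon$, the height of the wall and the width of the well.

We strengthen that theorem in four respects.
\begin{enumerate}
\item The algorithms are classical.
\item The potential may be any confining convex function. It may have kinks, grow only linearly, or take the value $+\infty$.
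\item For relative error $\epsilon$, the height and the width enter only through their logarithms.
\item When polynomial dependence on the height and width is allowed, as in~\cite{Lee25}, the cost in the additive error is $\epsilon^{-2}$ up to logarithms. No classical algorithm has a smaller exponent.
\end{enumerate}

The starting point is the path integral, which represents a quantum particle by a closed chain of classical beads joined by springs. For convex $V$ the energy of the chain is convex, an observation that goes back to Brascamp and Lieb~\cite{BL76}. Its partition function is therefore a log-concave integral, and such integrals can be estimated in randomized polynomial time~\cite{DFK91,AK91,LV06,KV25}.

The difficulty is to bound the number of beads. Commutator estimates for this discretization involve derivatives of $V$, which in our setting may be exponentially large or fail to exist. We prove that a time step $\tau$ causes relative error $O(\sqrt{u\log(1/u)})$, where $u=\tau\lambda_0$, \emph{with a constant that depends on neither the dimension nor the convex potential}. The proof absorbs the motion between two beads into a small dilation of $V$. For the exponent $\epsilon^{-2}$ we sample a short chain and refine it only where it approaches a region of high potential. Convexity implies that each approach is costly for the path, so few refinements are needed.

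Since infinite potentials are allowed, the drum problem of~\cite{Lee25} is a special case. We solve it for every convex body with a membership oracle, in time polylogarithmic in the ratio of the outer and inner radii.

Lee also proposed minimizing $C_1(\widehat p)+C_2(\widehat x)$, where $C_1,C_2$ are convex functions of momentum and position. We show that this extension is QMA-hard. The tractability of $h$ thus depends on more than the convexity of its two terms.

The closest earlier results are the quantum algorithms of Lee and of Papageorgiou and Petras~\cite{PP14}, the latter for convex potentials on the unit cube. We know of no earlier classical polynomial-time algorithm for general convex potentials or convex drums. The exponential classical lower bound~\cite{Pap07} quoted in~\cite{Lee25} concerns deterministic algorithms, so it is consistent with our results. Gaps of Schr\"odinger operators with convex potentials have since been used in quantum algorithms for classical objectives~\cite{GANW25,BBA26}. Without convexity, the ground energy problem is StoqMA-hard~\cite{ZLLW24}.

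Other related work concerns path integral samplers. Polynomial-time guarantees are known for certain spin systems~\cite{BG17,CH18}. For particles, \cite{BE19,YZ23} prove convergence rates that are uniform in the number of beads, under regularity assumptions on the potential, and \cite{YZ23} uses the convexity of the chain energy for this purpose.

\section{Problem formulation and results}

\subsection{The model}

Let $B_r$ be the closed Euclidean ball of radius $r$ about the origin. For $V:\rn\to[0,\infty]$, put
\[
\lambda_0(V):=\inf\Big\{\int_\rn \|\nabla\psi\|^2+V|\psi|^2\dd x\ \Big|\ \psi\in H^1(\rn),\ \|\psi\|=1\Big\},
\]
with $\infty\cdot0=0$. This is the ground energy of $h$, with the Dirichlet condition where $V$ becomes infinite.

\begin{definition}
Let $a\ge0$ and $R\ge1$. A lower semicontinuous convex function $V:\rn\to[0,\infty]$ is \textbf{$(a,R)$-admissible} if
\[
V\le a\ \text{ on }B_1,\qquad V(x)\ge \|x\|/R-1\ \text{ on }\rn .
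\]
\end{definition}

Given the first condition, convexity yields the second as soon as $V\ge a+1$ on the sphere of radius $R$. Hence every convex $V:\rn\to\R_{\ge0}$ that tends to infinity is admissible for some $a$ and $R$.

An algorithm receives $n,a,R,\epsilon$ and may query $V$ at any point. Time counts queries and operations on real numbers, as is usual for oracle algorithms in convex geometry. We take evaluations to be exact. (A negligible evaluation error is allowed in~\cite{Lee25}, but does not enter the analysis there.) The notation $\widetilde O$ hides powers of $\log(n(a+2)R/\epsilon)$.

\subsection{Schr\"odinger convex optimization}

\begin{problem}[Schr\"odinger]
Given an $(a,R)$-admissible $V$, estimate $\lambda_0=\lambda_0(V)$.
\end{problem}

\begin{theorem}[main]\label{thm:main}
Let $V$ be $(a,R)$-admissible and $0<\epsilon<1$. There are classical algorithms with the following guarantees, each holding with probability at least $2/3$.
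\begin{enumerate}[(i)]
\item \emph{Logarithmic dependence on the potential:} Algorithm~\ref{alg:rel} returns $\widehat\lambda$ with $|\widehat\lambda-\lambda_0|\le\epsilon\lambda_0$ in time
\[
\poly\big(n,\,1/\epsilon,\,\log(a+2),\,\log R\big).
\]
It makes $\widetilde O(n^8\epsilon^{-13.5})$ queries.
\item \emph{Optimal dependence on the error:} Algorithm~\ref{alg:add} returns $\widehat\lambda$ with $|\widehat\lambda-\lambda_0|\le\epsilon$ in time
\[
\epsilon^{-2}\cdot\poly\big(n,\,a,\,R,\,\log(1/\epsilon)\big).
\]
\end{enumerate}
\end{theorem}
\begin{proof}See Sections~\ref{sec:proof1} and~\ref{sec:proof2}.\end{proof}

Theorem~1 of~\cite{Lee25} asks for convexity only on a ball. Such potentials are covered as well.

\begin{corollary}\label{cor:lee}
Let $V:\rn\to\R_{\ge0}$ be continuous and tend to infinity, and let $r\ge1$. Suppose that $V$ is convex on $B_{r+1}$, at most $a$ on $B_1$, and at least $b\ge4(a+3n^2)/\epsilon$ outside $B_r$. Then a classical algorithm computes $\lambda_0$ to additive error $\epsilon<1$, with probability at least $2/3$, in time $\epsilon^{-2}\poly(n,a,r,\log(1/\epsilon))$.
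\end{corollary}
\begin{proof}See Section~\ref{sec:proof3}.\end{proof}

For comparison, \cite{Lee25} assumes bounds on derivatives of all orders and a wall of height $b=\Theta((n^2+a)^{16}r^{24}\epsilon^{-6})$. For small $\epsilon$, this excludes even $V(x)=\|x\|^2$. The quantum running time there is polynomial in $n$, $1/\epsilon$ and two parameters $c\ge b\ge a$ and $L>2r$.

\subsection{The drum problem}

\begin{problem}[Drum]
Given a membership oracle for a closed convex set $\Omega$ with $B_1\subset\Omega\subset B_R$, estimate the lowest Dirichlet eigenvalue of $-\Delta$ on $\Omega$.
\end{problem}

\begin{theorem}\label{thm:drum}
A classical algorithm solves the drum problem to relative or additive error $\epsilon$, with probability at least $2/3$, in time $\poly(n,1/\epsilon,\log R)$. Additive error $\epsilon$ can also be reached in time $\epsilon^{-2}\poly(n,R,\log(1/\epsilon))$.
\end{theorem}
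\begin{proof}See Section~\ref{sec:proof3}.\end{proof}

The quantum algorithm in~\cite[Theorem 2]{Lee25} is for polytopes, and its cost is polynomial in $R$ and in the number of facets.

\subsection{Limits to further improvement}

\begin{theorem}\label{thm:lower}
The following bounds hold already for smooth $(2,1)$-admissible potentials.
\begin{enumerate}[(i)]
\item For an absolute constant $c>0$, a deterministic algorithm with additive error $cn^{-3}$ needs at least $2^{n-1}$ queries.
\item For small $\epsilon$ and $n=\lceil4\log_2(1/\epsilon)\rceil$, reaching additive error $\epsilon$ with probability $2/3$ takes $\Omega(\epsilon^{-2}/\log^6(1/\epsilon))$ classical queries, or $\Omega(\epsilon^{-1}/\log^3(1/\epsilon))$ quantum queries.
\end{enumerate}
\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\begin{theorem}\label{thm:qma}
It is QMA-hard to estimate the ground energy of $C_1(\widehat p)+C_2(\widehat x)$ on $L^2(\rn)$ to additive error $1/\poly(n)$, where $\widehat p=-i\nabla$. This holds for convex, twice continuously differentiable $C_1,C_2$ that can be evaluated in polynomial time and satisfy
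\[
\|x\|^2-\poly(n)\le C_i(x)\le\poly(n)(1+\|x\|^3).
\]
\end{theorem}
\begin{proof}See Section~\ref{sec:weyl} for the idea and Appendix~\ref{app:qma} for the proof.\end{proof}

\section{Algorithms}

We use the abbreviations
\[
\Lambda:=a+3n^2,\qquad \Xi(t):=n\log\big(2R(1+n/t)^2\big),\qquad \eta(u):=10\sqrt{u\log(1/u)}.
\]
The function $\eta$ is only evaluated on $(0,10^{-4}]$, and any condition on $\eta(u)$ includes the requirement $u\le10^{-4}$. On this interval $\eta$ is increasing and $u\le\eta(u)\le1/2$.

\subsection{Discretization in imaginary time}

Let $p_t(x)=(4\pi t)^{-n/2}e^{-\|x\|^2/4t}$. The \textbf{transfer operator} $T_\tau=e^{-\tau V/2}e^{\tau\Delta}e^{-\tau V/2}$ has the kernel
\[
T_\tau(x,y)=e^{-\tau V(x)/2}\,p_\tau(x-y)\,e^{-\tau V(y)/2}.
\]
For $M\ge2$ beads $x_0,\dots,x_{M-1}\in\rn$, with $x_M:=x_0$, define
\begin{align}
F(x)&:=\sum_{j=0}^{M-1}\Big(\frac{\|x_{j+1}-x_j\|^2}{4\tau}+\tau V(x_j)\Big),\label{eq:action}\\
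Z_{\tau,M}(V)&:=(4\pi\tau)^{-nM/2}\int_{\R^{nM}}e^{-F(x)}\dd x=\Tr T_\tau^M.\nonumber
\end{align}
Since $F$ is convex, Theorem~\ref{thm:logconcave} below lets us estimate $Z_{\tau,M}$ and sample from the density proportional to $e^{-F}$.

\subsection{Algorithm for relative error}

The right time step depends on $\lambda_0$, so we find it by doubling.

\begin{algorithm}\label{alg:rel}
Choose $u_0=\Theta(\epsilon^2/\log(2/\epsilon))$ with $28\,\eta(4u_0)\le\epsilon/4$, and set $\tau=u_0/\Lambda$. Repeat the following at most $1+\log_2(100\Lambda R^2)$ times.
\begin{enumerate}
\item Put $M=\lceil8(\Xi(\tau)+2)/(\epsilon u_0)\rceil$. Compute $\widehat Z$ within a factor $2$ of $Z_{\tau,M}(V)$.
\item Put $\widehat\ell=-M^{-1}\log\widehat Z$. If $\widehat\ell\ge u_0$, return $\widehat\ell/\tau$. Otherwise double $\tau$.
\end{enumerate}
\end{algorithm}

\subsection{Algorithm with optimal error dependence}\label{sec:alg2}

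Here we use two chains with the same total time $\beta=m\delta=M\tau$, where $M\le m$ are powers of two. The fine chain $x_0,\dots,x_{m-1}$ has step $\delta$. It is accurate, but too long to write down in each trial. The coarse chain consists of every $(m/M)$-th bead, and we sample it with the dilated potential
\[
V_\alpha(x):=V((1-\alpha)x).
\]

A \textbf{block} is a set of indices $I=\{j,\dots,j+2^k-1\}\subset\{0,\dots,m-1\}$ such that $2^k$ divides both $j$ and $m/M$. Its \textbf{duration} is $\sigma=2^k\delta$, and we write $x_I:=x_j$. Given an integer $\Gamma\ge1$, the block is \textbf{calm} if
\[
V(x_I\pm\Gamma\sqrt\sigma\,e_i)\le1/\sigma\qquad\text{for both signs and all }i\in[n],
\]
and \textbf{active} otherwise. The values of all parameters are given in Section~\ref{sec:proof2}; the accuracy $\zeta$ is a small constant multiple of $\epsilon$.

\begin{algorithm}\label{alg:add}
Compute $\widehat Z$ within a factor $1\pm\zeta$ of $Z_{\tau,M}(V_\alpha)$. Return $-\beta^{-1}\log(\widehat Z\,\overline Y)$, where $\overline Y$ averages $\Theta(\zeta^{-2})$ independent runs of the following trial.
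\begin{enumerate}
\item Sample the coarse chain from the density proportional to $e^{-F}$, with step $\tau$ and potential $V_\alpha$. Let $S_c$ be the sum of $\tau V_\alpha$ over its beads.
\item Start from the $M$ blocks of duration $\tau$. Level by level, split every active block that is not a singleton into its two halves. If some level calls for more than $N$ splits, abort the trial with $Y=0$. The blocks left unsplit are the \textbf{leaves}.
\item For a singleton leaf put $Y_I=e^{-\delta V(x_I)}$. For any other leaf, of duration $\sigma$, draw a Poisson number of independent uniform indices $i\in I$, with mean $P$, and put
\[
Y_I=\prod_{\text{drawn }i}\Big(1-\frac{\min\{\sigma V(x_i),1\}}{P}\Big).
\]
\item Put $Y=e^{S_c}\prod_{\text{leaves }I}Y_I$.
\end{enumerate}
Between coarse beads, the fine beads follow independent Brownian bridges. A fine bead is generated only when it is needed, by at most $\log_2m$ Gaussian midpoint steps, and all generated beads are stored.
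\end{algorithm}

Step 3 is the Poisson estimator from the simulation of diffusions~\cite{BPRF06}.

\section*{Part II: Proving the theorems}
\addcontentsline{toc}{section}{Part II: Proving the theorems}

\section{Preliminaries}

\subsection{Schr\"odinger semigroups}

Let $W$ be Brownian motion from $0$ with transition density $p_t$, and let $b_s=W_s-sW_1$ be its bridge on $[0,1]$. If $V\ge0$ is finite, continuous and tends to infinity, then $h$ has eigenvalues $\lambda_0<\lambda_1\le\cdots$ and a positive ground state $\psi_0$. We use the Feynman--Kac formulas and the Golden--Thompson--Symanzik inequality~\cite{Sim05}:
\begin{align}
e^{-th}(x,y)&=p_t(x-y)\,\E\exp\Big(-t\int_0^1V\big((1-s)x+sy+\sqrt t\,b_s\big)\dd s\Big),\label{eq:fk}\\
\int e^{-th}(x,y)\dd y&=\E\exp\Big(-t\int_0^1V(x+\sqrt t\,W_s)\dd s\Big),\label{eq:fk2}\\
\Tr e^{-th}&\le(4\pi t)^{-n/2}\int e^{-tV}.\label{eq:gts}
\end{align}
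If $V'(x)=V((1-\eta)x+\eta z)$ with $0<\eta<1$, a change of variables turns $-\Delta+V'$ into $-(1-\eta)^2\Delta+V$. By the min-max principle,
\begin{equation}\label{eq:dilate}
(1-\eta)^2\lambda_j(V)\le\lambda_j(V')\le\lambda_j(V).
\end{equation}
For $j=0$ this holds for every admissible $V$, directly from the definition.

\begin{lemma}\label{lem:basic}
Let $V$ be $(a,R)$-admissible.
\begin{enumerate}[(a)]
\item We have $1/(25R^2)\le\lambda_0\le\Lambda$.
\item The operator $T_t$ is positive semidefinite, and $\Tr T_t=(4\pi t)^{-n/2}\int e^{-tV}\le e^{\Xi(t)}$.
\item There are Lipschitz $(a,R)$-admissible $V_k\le V$ with $\lambda_0(V_k)\uparrow\lambda_0(V)$.
\end{enumerate}
\end{lemma}
\begin{proof}See Appendix~\ref{app:disc}.\end{proof}

\subsection{Log-concave measures}

We need three known inequalities.
\begin{itemize}
\item For finite convex $V$ tending to infinity, $\psi_0$ is log-concave~\cite[Section 6]{BL76}.
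\item A log-concave probability measure on $\rn$ satisfies $\Var f\le C(\E\|x\|)^2\,\E\|\nabla f\|^2$, with $C$ absolute. This is the bound of~\cite{Bob99}, combined with the equivalence of the first two moments of $\|x\|$.
\item Let $\Phi$ be the standard normal distribution function. If $G$ is a centered Gaussian vector and $A$ is closed and convex with $\Pr[G\in A]\ge\Phi(1)$, then $\Pr[G\in\kappa A]\ge\Phi(\kappa)$ for all $\kappa\ge1$~\cite{LS70}. This also holds in $C([0,1],\rn)$, where a closed convex set is a countable intersection of half-spaces.
\end{itemize}

\begin{theorem}[adapted from~\cite{LV06,KV25}]\label{thm:logconcave}
Let $F:\R^d\to[0,\infty]$ be convex and given by an evaluation oracle. Suppose that $F\le A$ on $B_1$ and $F(x)\ge\|x\|/A-A$ everywhere, for a known $A\ge2$. Then:
\begin{enumerate}[(a)]
\item One can sample within total variation distance $\zeta$ of the density proportional to $e^{-F}$ in time $\poly(d,\log A,\log(1/\zeta))$.
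\item One can estimate $\int e^{-F}$ within a factor $1\pm\zeta$, with probability $3/4$, in time $\zeta^{-2}\poly(d,\log A,\log(1/\zeta))$. Up to powers of $\log(dA/\zeta)$, the number of queries is $d^{3.5}+d^3\zeta^{-2}$.
\end{enumerate}
\end{theorem}

The query bound is~\cite[Theorem 1.8]{KV25}. The cited algorithms take as input a ball on which $F$ is nearly minimal and a bound on the second moment, and after rounding they depend polylogarithmically on the ratio of these two scales. Our hypotheses supply both. Convex minimization~\cite{LSV18} finds $y$ with $F(y)\le\inf F+1$ using $d^2$ queries, up to logarithms. Then $F\le\inf F+2$ on the ball of radius $1/A$ about $(1-1/A)y$. The two bounds on $F$ show that $\|y\|$ and the second moment are at most $\poly(d,A)$. Taking medians raises the success probability at logarithmic cost.

The function~\eqref{eq:action} satisfies the hypotheses with $d=nM$ and $A=2+R/\tau+M\tau(a+1)$.

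\section{Proof outline and techniques}

The analysis has three goals. We relate $\|T_\tau\|$ to $\lambda_0$, which suffices for Algorithm~\ref{alg:rel}. We then show that $Z_{\tau,M}$ is close to $e^{-M\tau\lambda_0}$ once the total time is logarithmic in the accuracy. Finally, we bound the number of active blocks in Algorithm~\ref{alg:add}.

\subsection{Discretization error without smoothness}

The main tool is a pointwise comparison between $T_\tau$ and the exact heat kernel of a dilated potential.

\begin{lemma}[Kernel comparison]\label{lem:kernel}
Let $V$ be finite and admissible, let $E\ge\lambda_0(V)$, and suppose $u:=\tau E\le10^{-4}$. Put $\eta=\eta(u)$. There is $z\in\rn$ such that $h'=-\Delta+V((1-\eta)x+\eta z)$ satisfies
\[
T_\tau(x,y)\le e^{26\eta u}\,e^{-\tau h'}(x,y)\qquad\text{for all }x,y\in\rn .
\]
\end{lemma}

\begin{lemma}[Discretization error]\label{lem:trotter}
If $V$ is admissible and $u:=\tau\lambda_0\le10^{-4}$, then
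\[
\big|-\log\|T_\tau\|-u\big|\le28\,\eta(u)\,u .
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:disc} for both lemmas.\end{proof}

The scale $\sqrt\tau$ is familiar from Brownian motion observed at discrete times near a barrier~\cite{BGK97}. A dilation of the domain also appears in the analysis of the drum in~\cite{Lee25}. The point of Lemma~\ref{lem:kernel} is that a suitable center $z$ makes the size of the dilation depend on $\tau E$ alone. The algorithms never need to find $z$.

\subsection{Isolating the ground state}

\begin{lemma}[Trace estimate]\label{lem:trace}
There is an absolute constant $C_*\ge1$ with the following property. Let $V$ be $(a,R)$-admissible, $0<\zeta<1$ and $\tau\Lambda\le10^{-4}$. If $\beta=M\tau$ is at least
\[
\beta_0(\zeta):=4+4C_*R^2\Lambda^2\big(\Lambda+\Xi(1)+\log(1/\zeta)\big),
\]
then $|\log Z_{\tau,M}(V)+\beta\lambda_0|\le28\,\eta(\tau\Lambda)\,\beta\Lambda+\zeta$.
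\end{lemma}
\begin{proof}See Appendix~\ref{app:disc}. This is the only step of Theorem~\ref{thm:main} that uses a spectral gap.\end{proof}

\subsection{Active blocks are rare}

An active block lies near a whole half-space of high potential. With constant probability the path enters that half-space and loses a constant fraction of its weight.

\begin{lemma}[Active blocks]\label{lem:active}
There is an absolute constant $c_*>0$ with the following property. Let $V$ be admissible, fix $x_0\in\rn$, and put $x_j=x_0+W_{j\delta}$. For a duration $\sigma$ and an integer $k\ge1$, let $\mathcal A$ be the event that more than $2\Gamma^2k$ blocks of duration $\sigma$ are active. Then
\[
\E\Big[\mathbf 1_{\mathcal A}\exp\Big(-\delta\sum_{j=1}^{m-1}V(x_j)\Big)\Big]\le e^{-c_*k}.
\]
\end{lemma}
\begin{proof}See Appendix~\ref{app:active}.\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Theorem~\ref{thm:drum}}

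\subsection{Proof of Theorem~\ref{thm:main}(i)}\label{sec:proof1}

\begin{proof}
By taking medians, we may assume that with probability $2/3$ every estimate $\widehat Z$ is within a factor $2$. We work on this event.

\paragraph{Step 1:} bound the error in one round. Suppose that $u=\tau\lambda_0\le4u_0$, and put $\ell=-\log\|T_\tau\|$. Lemma~\ref{lem:trotter} gives $|\ell-u|\le\epsilon u/4$, so $0\le\ell\le1$. By Lemma~\ref{lem:basic}(b),
\[
e^{-M\ell}\le\Tr T_\tau^M\le e^{-(M-1)\ell+\Xi(\tau)} .
\]
Hence $|\widehat\ell-\ell|\le(\Xi(\tau)+2)/M$, and
\begin{equation}\label{eq:round}
|\widehat\ell-u|\le\epsilon u/4+\epsilon u_0/8 .
\end{equation}

\paragraph{Step 2:} locate the last round. By Lemma~\ref{lem:basic}(a), the first round has $u_0/(25\Lambda R^2)\le u\le u_0$. By~\eqref{eq:round}, the algorithm continues if $u<u_0/2$ and stops if $2u_0<u\le4u_0$. It therefore stops within the allowed number of rounds, at some $u\in[u_0/2,4u_0]$. There~\eqref{eq:round} gives $|\widehat\ell/\tau-\lambda_0|\le\epsilon\lambda_0/2$.

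\paragraph{Step 3:} count the cost. Every round has $u_0/\Lambda\le\tau\le100u_0R^2$. Thus $M=\widetilde O(n\epsilon^{-3})$ and $\log A=\widetilde O(1)$. Theorem~\ref{thm:logconcave} takes polynomial time and $\widetilde O((nM)^{3.5})$ evaluations of $F$, each of which uses $M$ queries to $V$. The total is $\widetilde O(n^8\epsilon^{-13.5})$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}(ii)}\label{sec:proof2}

\begin{proof}
Replace $R$ by $2R$, so that both $V$ and $V_\alpha$ are $(a,R)$-admissible for $\alpha\le1/2$. In this proof, $\poly$ means polynomial in $n,a,R,\log(1/\epsilon)$. Let $\zeta$ be a small absolute constant times $\epsilon$, and choose the other parameters in the following order.
\begin{itemize}
\item $\beta=\beta_0(\zeta)$ and $\alpha=1/(\beta\Lambda)$.
\item $m$ is the least power of two such that $\delta=\beta/m$ satisfies $28\,\eta(\delta\Lambda)\beta\Lambda\le\zeta$.
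\item $Q=\Xi(\delta)+\beta\Lambda+2+\log(4mn/\zeta^3)$, $\ \Gamma=\lceil2n\sqrt Q\rceil$, and $N=2\Gamma^2\lceil Q/c_*\rceil$.
\item $M$ is the least power of two such that $\tau=\beta/M$ satisfies $28\,\eta(\tau\Lambda)\beta\Lambda\le1$ and $\Gamma\sqrt\tau\le\alpha$. If this exceeds $m$, take $M=m$ instead; the first of the two conditions then still holds.
\item $P=M+N\log_2m$.
\end{itemize}
We have $m\le\epsilon^{-2}\poly$, and each of $\beta,Q,\Gamma,N,M,P$ is at most $\poly$.

\paragraph{Step 1:} compare the two partition functions. Write $Z_f=Z_{\delta,m}(V)$ and $Z_c=Z_{\tau,M}(V_\alpha)$. By~\eqref{eq:dilate}, $0\le\beta(\lambda_0-\lambda_0(V_\alpha))\le2$. Applying Lemma~\ref{lem:trace} to both chains gives
\begin{equation}\label{eq:ZZ}
|\log Z_f+\beta\lambda_0|\le2\zeta,\qquad Z_f/Z_c\ge e^{-5},\qquad \min\{Z_f,Z_c\}\ge e^{-\beta\Lambda-2}.
\end{equation}
Let $\mu$ be the measure on fine chains with density $\prod_{j=0}^{m-1}p_\delta(x_{j+1}-x_j)$, where $x_m=x_0$. Put $S=\delta\sum_{j=0}^{m-1}V(x_j)$. Then $Z_f=\int e^{-S}\dd\mu$ and $Z_c=\int e^{-S_c}\dd\mu$. With an exact sampler for the coarse chain, which we assume until Step 4, the fine chain of a trial has the law $Z_c^{-1}e^{-S_c}\mu$.

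\paragraph{Step 2:} show that exceptional chains have little weight. Call a chain \emph{regular} if $\|x_i-x_I\|_1\le\Gamma\sqrt\sigma$ for every block $I$, of duration $\sigma$, and every $i\in I$. There are at most $2m$ blocks. The maximal inequality for each coordinate of $W$ shows that the random walk $x_j=x_0+W_{j\delta}$ is irregular with probability at most
\[
4mn\,e^{-\Gamma^2/4n^2}\le4mn\,e^{-Q}.
\]
Bounding the last factor of the density of $\mu$ by its maximum gives, for $G\ge0$,
\[
\int G\dd\mu\le(4\pi\delta)^{-n/2}\int\E_{x_0}[G]\dd x_0 ,
\]
where $\E_{x_0}$ refers to that random walk. We have $S\ge\delta V(x_0)$ and $S_c\ge\delta V_\alpha(x_0)$. By Lemma~\ref{lem:basic}(b), the integrals of $e^{-S}$ and of $e^{-S_c}$ over irregular chains are each at most
\begin{equation}\label{eq:small}
4mn\,e^{\Xi(\delta)-Q}=\zeta^3e^{-\beta\Lambda-2}\le\zeta^3\min\{Z_f,Z_c\}.
\end{equation}
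Whether a trial aborts is determined by its fine chain. An abort requires more than $N$ active blocks at one of at most $\log_2m$ durations. By Lemma~\ref{lem:active} with $k=\lceil Q/c_*\rceil$, the integral of $e^{-S}$ over aborting chains is also bounded by~\eqref{eq:small}.

\paragraph{Step 3:} compute two moments of $Y$. Fix a regular chain. If $I$ has duration $\tau$ and $i\in I$, then $\|x_I-x_i\|\le\alpha$. (This is trivial when $M=m$.) So $(1-\alpha)x_I=(1-\alpha)x_i+\alpha v$ for some $v\in B_1$, and convexity gives $V_\alpha(x_I)\le V(x_i)+\alpha a$. Multiplying by $\delta$ and summing over all $i$, we obtain
\begin{equation}\label{eq:weight}
S_c\le S+\alpha\beta a\le S+1.
\end{equation}

Suppose also that the trial does not abort. Each split adds one leaf, so there are at most $P$ leaves. A leaf that is not a singleton is calm. Its beads lie in the convex hull of its $2n$ test points, so $w_i:=\sigma V(x_i)\in[0,1]$ for all $i\in I$. Denote averages over $I$ by a bar. The generating function of the Poisson distribution gives
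\[
\E[Y_I\mid x]=e^{-\overline w}=\exp\Big(-\delta\sum_{i\in I}V(x_i)\Big),\qquad
\E[Y_I^2\mid x]=e^{-2\overline w+\overline{w^2}/P}\le e^{1/P}\,\E[Y_I\mid x]^2 .
\]
The factors $Y_I$ are independent given $x$. Hence $\E[Y\mid x]=e^{S_c-S}$, and $\E[Y^2\mid x]\le e^3$ by~\eqref{eq:weight}.

Let $Y^*$ equal $Y$ on regular chains and $0$ on the others. By~\eqref{eq:weight}, a regular chain with $S<\infty$ has $S_c<\infty$. Step 2 now yields
\[
(1-2\zeta^3)\frac{Z_f}{Z_c}\le\E Y^*\le\frac{Z_f}{Z_c},\qquad \E(Y^*)^2\le e^3 .
\]

\paragraph{Step 4:} conclude. By~\eqref{eq:ZZ} and Chebyshev's inequality, the mean of $O(\zeta^{-2})$ copies of $Y^*$ is within a factor $1\pm2\zeta$ of $Z_f/Z_c$ with probability $0.9$. A trial is irregular with probability at most $\zeta^3$, by~\eqref{eq:small}. We run the sampler with total variation error $\zeta^3$. The actual trials can then be coupled to agree with the copies of $Y^*$, except with total probability $O(\zeta)$. We compute $\widehat Z$ with success probability $0.9$. So, with probability at least $3/4$, the output is within $O(\zeta)/\beta\le\epsilon$ of $\lambda_0$.

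A trial draws one coarse sample, tests at most $2P$ blocks, and draws at most $P^2$ indices in expectation. Its expected cost is $\poly$. Computing $\widehat Z$ costs $\zeta^{-2}\poly$. Stopping the algorithm at twenty times its expected cost leaves a success probability above $2/3$.
\end{proof}

\subsection{Proofs of Corollary~\ref{cor:lee} and Theorem~\ref{thm:drum}}\label{sec:proof3}

\begin{proof}[Proof of Corollary~\ref{cor:lee}]
Let $\widetilde V$ equal $V$ on $B_{r+1}$ and $+\infty$ elsewhere. It is $(a,r+1)$-admissible, and $\lambda_0(V)\le\lambda_0(\widetilde V)\le\Lambda$. The ground state $\psi_0$ for $V$ has mass $w\le\Lambda/b\le\epsilon/4$ outside $B_r$. Put $\chi(x)=\min\{1,(r+1-\|x\|)_+\}$. Testing the eigenvalue equation against $\chi^2\psi_0$ shows that the Rayleigh quotient of $\chi\psi_0$ is
\[
\lambda_0(V)+\frac{\int\|\nabla\chi\|^2\psi_0^2}{\|\chi\psi_0\|^2}\le\lambda_0(V)+\frac w{1-w}\le\lambda_0(V)+\frac\epsilon3 .
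\]
This bounds $\lambda_0(\widetilde V)$ from above. Apply Theorem~\ref{thm:main}(ii) to $\widetilde V$ with error $\epsilon/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drum}]
Let $V$ be $0$ on $\Omega$ and $+\infty$ elsewhere. It is $(0,R)$-admissible, and evaluating it is a membership query. A convex body has Lipschitz boundary, so the functions in $H^1(\rn)$ that vanish outside $\Omega$ form $H^1_0(\operatorname{int}\Omega)$. Thus $\lambda_0(V)$ is the Dirichlet eigenvalue, and Theorem~\ref{thm:main} applies. Since $\lambda_0\le3n^2$, relative error $\epsilon/(3n^2)$ gives additive error $\epsilon$.
\end{proof}

\section{Discussion: convex kinetic energy}\label{sec:weyl}

The energy of $C_1(\widehat p)+C_2(\widehat x)$ is convex under translations of a state in phase space. This property is called Weyl convexity in~\cite{Lee25}. By Theorem~\ref{thm:qma}, it does not yield an efficient quantum algorithm unless $\mathrm{BQP}=\mathrm{QMA}$. Yet if $C_1$ is replaced by $\|p\|^2$ in any of the hard instances, Theorem~\ref{thm:main} solves it classically, after a constant is added to $C_2$.

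Our reduction exploits zeros of the ground state, which cannot occur for $-\Delta+V$ with finite $V$. Suppose that a coordinate $x$ in the potential $x^2$ is coupled to a parameter $t$ through a term $tf(x)$. This lowers the ground energy at order $t^2$. To keep the potential jointly convex in $(x,t)$, we must add a term of order $t^2f'(x)^2$, which raises the energy again. If $f$ is a sharp step located at a zero of the ground state, the added term costs almost nothing. The ground energy is then strictly concave in $t$ near $0$, and this concavity can cancel a convex term elsewhere in the Hamiltonian.

\begin{lemma}[Concavity gadget]\label{lem:gadget}
There are convex, twice continuously differentiable functions $K:\R\to\R$ and $U:\R^2\to\R$, constants $c,C>0$, a unit vector $\phi\in L^2(\R)$ and a vector $v\perp\phi$ such that
\[
D(t):=K(\widehat p)+U(\widehat x,t)+ct^2
\]
satisfies, for all $t\in\R$,
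\[
D(t)\ge0,\qquad\langle\phi|D(t)\phi\rangle\le C(t^2+|t|^3),\qquad\langle\phi-tv|D(t)(\phi-tv)\rangle\le C(|t|^3+|t|^5).
\]
The functions $K,U$ can be evaluated in polynomial time, and $c$ can be computed to error $\nu$ in time $\poly(1/\nu)$. Moreover, $K(p)-p^2$ and $U(x,t)-x^2-C_0|t|^3$ are bounded, for some $C_0>0$.
\end{lemma}
\begin{proof}See Appendix~\ref{app:qma}.\end{proof}

\section{Future directions}

\paragraph{One algorithm for both regimes.} We do not obtain the two guarantees of Theorem~\ref{thm:main} at once. Is relative error $\epsilon$ possible in time $\widetilde O(\epsilon^{-2})\poly(n)$? Algorithm~\ref{alg:add} uses a spectral gap, and the gap of a long drum can be of order $R^{-2}$.

\paragraph{Polynomial quantum speedups.} We treated log-concave integration as a black box, and we do not expect the exponent of $n$ to be sharp. The best classical and quantum exponents of $n$ remain to be determined.

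\paragraph{Other kinetic terms.} Theorem~\ref{thm:qma} leaves open the complexity for particular kinetic energies, such as $\|\widehat p\|$ or that of a charged particle in a constant magnetic field.

\appendix

\section{Omitted proofs: discretization}\label{app:disc}

\begin{proof}[Proof of Lemma~\ref{lem:basic}]
(a) The ball $B_1$ contains a cube of side $2/\sqrt n$, whose Dirichlet eigenvalue is $\pi^2n^2/4$. This gives $\lambda_0\le\Lambda$. For the lower bound, let $\psi$ be a unit vector of energy $E$. Since $V\ge1$ where $|x_1|\ge2R$, its mass there is at most $E$. Each slice satisfies $\int|\psi(x_1,\cdot)|^2\le\|\psi\|\,\|\partial_1\psi\|\le\sqrt E$. Thus $1\le E+4R\sqrt E$, which forces $E\ge1/(25R^2)$.

(b) We have $T_t=G^\dagger G$ for $G=e^{t\Delta/2}e^{-tV/2}$, and the squared Hilbert--Schmidt norm of $G$ is $p_t(0)\int e^{-tV}$. Outside $B_{2R}$ we have $V(x)\ge\|x\|/(2R)$. Therefore
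\[
\int e^{-tV}\le\operatorname{vol}(B_{2R})(1+n!\,t^{-n})\le(4R)^n(1+n/t)^n ,
\]
and the claim follows from $t^{-1/2}\le1+n/t$.

(c) For $k\ge1$ put $V_k(x)=\inf_y\{V(y)+k\|x-y\|\}$. These functions are convex and Lipschitz, and they increase to $V$. They dominate the $1$-Lipschitz function $(\|x\|/R-1)_+$, so they are admissible. Their ground states $\psi_k$ are bounded in $H^1$ and satisfy $\int\|x\|\psi_k^2\le R(\Lambda+1)$. A subsequence therefore converges in $L^2$, and weakly in $H^1$, to a unit vector $\psi$. For each $j$, lower semicontinuity gives $\int\|\nabla\psi\|^2+V_j\psi^2\le\lim_k\lambda_0(V_k)$. Letting $j\to\infty$ gives $\lambda_0(V)\le\lim_k\lambda_0(V_k)$. The reverse inequality holds because $V_k\le V$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Put $t=1/(25E)$. The kernel of $e^{-th}$ is symmetric and nonnegative, so Schur's test gives
\[
\sup_z\int e^{-th}(z,y)\dd y\ge\|e^{-th}\|\ge e^{-1/25}>0.96 .
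\]
Fix $z$ for which the integral is at least $0.96$, and consider the closed convex set
\[
A=\Big\{\omega\in C([0,1],\rn)\ \Big|\ \int_0^1V(z+\sqrt t\,\omega_s)\dd s\le25E\Big\}.
\]
By~\eqref{eq:fk2}, $(1-e^{-1})\Pr[W\notin A]\le0.04$, so $\Pr[W\notin A]<0.07$. The bridge $b$ is independent of $W_1$. Hence both processes $b_s\pm sW_1$ are Brownian motions, and $b$ is their midpoint. Convexity gives $\Pr[b\in A]\ge0.86>\Phi(1)$.

Put $\kappa=\frac\eta{1-\eta}\sqrt{t/\tau}$. Then $\kappa^2\ge\eta^2/(25u)=4\log(1/u)\ge1$, and the Landau--Shepp inequality yields
\[
\Pr[b/\kappa\in A]\ge1-\tfrac12e^{-\kappa^2/2}\ge1-\tfrac12u^2\ge e^{-\eta u}.
\]
Let $V'$ be the potential of $h'$ and let $\gamma_s=(1-s)x+sy$. By the choice of $\kappa$, convexity and $V\ge0$,
\begin{align*}
V'(\gamma_s+\sqrt\tau\,b_s)&=V\big((1-\eta)\gamma_s+\eta(z+\sqrt t\,b_s/\kappa)\big)\\
&\le(1-s)V(x)+sV(y)+\eta V(z+\sqrt t\,b_s/\kappa).
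\end{align*}
When $b/\kappa\in A$, the integral of the right side over $s$ is at most $(V(x)+V(y))/2+25\eta E$. Restricting~\eqref{eq:fk} to this event gives $e^{-\tau h'}(x,y)\ge T_\tau(x,y)\,e^{-25\eta u}\,e^{-\eta u}$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trotter}]
We first show that, for every $\tau>0$,
\begin{equation}\label{eq:easy}
\|T_\tau\|\ge1-\tau\lambda_0 .
\end{equation}
Put $A_1=1-e^{\tau\Delta/2}$ and $A_2=1-e^{-\tau V/2}$. For a unit vector $\psi$ of finite energy $E$,
\[
\operatorname{Re}\langle\psi|(1-A_1)(1-A_2)\psi\rangle\ge1-\sum_{i=1}^2\langle\psi|(A_i+A_i^2/2)\psi\rangle\ge1-\tau E/2 .
\]
The first step uses $2|\langle A_1\psi|A_2\psi\rangle|\le\|A_1\psi\|^2+\|A_2\psi\|^2$. The second uses $s+s^2/2\le-\log(1-s)$. So $\|T_\tau\|=\|(1-A_1)(1-A_2)\|^2\ge(1-\tau\lambda_0/2)_+^2$, which implies~\eqref{eq:easy}. With $\eta=\eta(u)$, it follows that $-\log\|T_\tau\|\le u+u^2\le u+\eta u$.

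For the other direction, take $V_k$ from Lemma~\ref{lem:basic}(c). The transfer kernel of $V$ is at most that of $V_k$, and pointwise order of nonnegative kernels implies order of operator norms. Lemma~\ref{lem:kernel} for $V_k$ with $E=\lambda_0(V)$, followed by~\eqref{eq:dilate}, gives
\[
\log\|T_\tau\|\le26\eta u-(1-\eta)^2\tau\lambda_0(V_k).
\]
The limit of the right side as $k\to\infty$ is at most $28\eta u-u$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
Write $u=\tau\Lambda$ and $\eta=\eta(u)$. By~\eqref{eq:easy},
\[
\log Z_{\tau,M}\ge M\log(1-\tau\lambda_0)\ge-\beta\lambda_0-u\beta\Lambda ,
\]
which proves the lower bound.

For the upper bound we may assume that $V$ is Lipschitz, by Lemma~\ref{lem:basic}(c) and $Z_{\tau,M}(V)\le Z_{\tau,M}(V_k)$. The probability density $\psi_0^2$ is log-concave, and under it $\E\|x\|\le R(\lambda_0+1)\le2R\Lambda$. Let $\psi_1$ be a normalized first excited state. The function $f=\psi_1/\psi_0$ has $\Var f=1$ and $\E\|\nabla f\|^2=\lambda_1-\lambda_0$. Bobkov's inequality therefore gives $\lambda_1-\lambda_0\ge g:=1/(C_*R^2\Lambda^2)$ for an absolute $C_*$. For $t\ge\beta_0(\zeta)/4$, inequality~\eqref{eq:gts} and Lemma~\ref{lem:basic} imply
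\[
\sum_{j\ge1}e^{-t(\lambda_j-\lambda_0)}\le e^{-(t-1)g}e^{\lambda_0}\Tr e^{-h}\le e^{-(t-1)g+\Lambda+\Xi(1)}\le\zeta .
\]
Apply Lemma~\ref{lem:kernel} with $E=\Lambda$ to each of the $M$ kernels in $\Tr T_\tau^M$. Then use~\eqref{eq:dilate} and the last bound with $t=(1-\eta)^2\beta$:
\[
Z_{\tau,M}\le e^{26\eta\beta\Lambda}\Tr e^{-\beta h'}\le e^{26\eta\beta\Lambda}\Tr e^{-(1-\eta)^2\beta h}\le e^{28\eta\beta\Lambda-\beta\lambda_0}(1+\zeta).\qedhere
\]
\end{proof}

\section{Omitted proofs: active blocks}\label{app:active}

\begin{proof}[Proof of Lemma~\ref{lem:active}]
Suppose that the block $I$ starting at time $t$ is active. This depends only on $x_I=x_0+W_t$. One of the test points, at distance $\Gamma\sqrt\sigma$ from $x_I$, lies outside the closed convex set $\{V\le1/\sigma\}$. By separation, there is a unit vector $e$ such that
\[
V(x)>1/\sigma\qquad\text{whenever}\qquad e\cdot(x-x_I)\ge\Gamma\sqrt\sigma .
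\]
Given the path up to time $t$, consider the event that $e\cdot(W_{t+s}-W_t)\ge\Gamma\sqrt\sigma$ for all $s\in[\Gamma^2\sigma,2\Gamma^2\sigma]$. By Brownian scaling, its probability is an absolute constant $p_*>0$. On this event at least $\Gamma^2\sigma/\delta$ beads have $V>1/\sigma$. With $c_*=p_*/2$, it follows that
\begin{equation}\label{eq:loss}
\E\Big[\exp\Big(-\delta\sum_{t<j\delta\le t+2\Gamma^2\sigma}V(x_j)\Big)\ \Big|\ (W_s)_{s\le t}\Big]\le1-p_*(1-e^{-1})\le e^{-c_*}.
\end{equation}

Let $t_1$ be the first starting time of an active block of duration $\sigma$. Let $t_{i+1}$ be the first such time that is at least $t_i+2\Gamma^2\sigma$, and set a time to $\infty$ if there is none. These are stopping times. Put
\[
G_i=\mathbf 1_{\{t_i<\infty\}}\exp\Big(-\delta\sum_{0<j\delta\le t_i}V(x_j)\Big).
\]
By~\eqref{eq:loss} and the strong Markov property, $\E G_{i+1}\le e^{-c_*}\E G_i$. Each interval $[t_i,t_i+2\Gamma^2\sigma)$ contains at most $2\Gamma^2$ starting times, and these intervals cover all the active ones. On $\mathcal A$ we therefore have $t_{k+1}\le(m-1)\delta$. The expectation in the lemma is thus at most $\E G_{k+1}\le e^{-c_*k}$.
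\end{proof}

\section{Omitted proofs: lower bounds}\label{app:lower}

As in~\cite{PW05,Pap07}, we hide an averaging problem in a small perturbation of the potential. Here the perturbation must preserve convexity, and it is much larger than $\epsilon$, so a first-order expansion of $\lambda_0$ is not enough.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a smooth $\chi:\R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1/4,\infty)$. For an orthant $o\in\{\pm1\}^n$, put $f_o(x)=\prod_i\chi(no_ix_i)$. For a bit string $s=(s_o)_o$, let
\[
V_s(x)=\|x\|^2+\theta\sum_os_of_o(x).
\]
The Hessian of the sum has norm $O(n^3)$. We take $\theta\le1/256$ to be a small constant times $n^{-3}$. Then $V_s$ is smooth, convex and $(2,1)$-admissible. A value of $V_s$ depends on at most one bit of $s$.

Let $\lambda(s)\in[n,n+\theta]$ and $\psi_s>0$ be the ground energy and normalized ground state. For $s=0$ the operator is the harmonic oscillator $h_0$, which has gap $2$. Since $\langle\psi_s|h_0\psi_s\rangle\le n+\theta$,
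\[
\|\psi_s-\psi_0\|^2\le2\big(1-\langle\psi_s|\psi_0\rangle^2\big)\le\theta .
\]
Under the Gaussian density $\psi_0^2$, with probability at least $1/2$ all coordinates exceed $1/(4n)$ in absolute value. By symmetry, $\langle\psi_0|f_o\psi_0\rangle\ge2^{-n-1}$. Put $w_o(s)=\theta\langle\psi_s|f_o\psi_s\rangle$, and let $|s|$ be the number of ones in $s$. Then
\begin{equation}\label{eq:sens}
\sum_os_ow_o(s)\ge\theta\big(2^{-n-1}|s|-2\sqrt\theta\big)\ge\theta\big(2^{-n-1}|s|-1/8\big).
\end{equation}
Using $\psi_s$ as a trial state also gives, for all $s,s'$,
\begin{equation}\label{eq:super}
\lambda(s')-\lambda(s)\le\sum_o(s'_o-s_o)\,w_o(s).
\end{equation}

(i) Suppose that a deterministic algorithm makes fewer than $2^{n-1}$ queries to $V_0$. Let $s$ mark the orthants that it does not visit. The algorithm behaves identically on $V_s$. But~\eqref{eq:sens} and~\eqref{eq:super} with $s'=0$ give $\lambda(s)-\lambda(0)\ge\theta/8$.

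(ii) Let the bits be independent with mean $p\ge1/2$, and let $s^{o\to0}$ be $s$ with bit $o$ cleared. By~\eqref{eq:super} and~\eqref{eq:sens},
\[
\frac{\mathrm d}{\mathrm dp}\E\lambda(s)=\frac1p\,\E\sum_os_o\big(\lambda(s)-\lambda(s^{o\to0})\big)\ge\frac\theta p\Big(\frac p2-\frac18\Big)\ge\frac\theta4 .
\]

Next we show that $\lambda(s)$ is concentrated. By~\eqref{eq:fk}, $\psi_s\le e^\theta e^{-(h_0-n)}\psi_s$ pointwise. The mass of $\psi_s$ in an orthant $O$ is therefore at most
\[
e^{2\theta}\big\|\mathbf 1_Oe^{-(h_0-n)}\big\|_{\mathrm{HS}}^2=e^{2\theta}2^{-n}\Tr e^{-2(h_0-n)}=e^{2\theta}\big(2(1-e^{-4})\big)^{-n}\le e^{2\theta}\,0.51^n .
\]
By~\eqref{eq:super}, resampling bit $o$ increases $\lambda$ by at most $w_o(s)$. Since $\sum_ow_o(s)\le\theta$, the one-sided form of the Efron--Stein inequality gives
\[
\Var\lambda(s)\le\E\sum_ow_o(s)^2\le\theta^2e^{2\theta}\,0.51^n\le\epsilon^3 .
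\]
So $\lambda(s)$ is within $\epsilon$ of its mean with probability at least $1-\epsilon$.

Put $\gamma=20\epsilon/\theta$, which is below $1/4$ for small $\epsilon$. The means at $p=1/2$ and $p=1/2+\gamma$ differ by at least $5\epsilon$. Comparing an estimate of $\lambda(s)$ with their midpoint gives a test whose acceptance probabilities differ by at least $1/3-2\epsilon$. A classical algorithm with $q$ queries sees at most $q$ independent coin tosses, so $q=\Omega(\gamma^{-2})$.

A quantum query to $V_s$, in any finite encoding of points and values, can be simulated by two queries to $s$. By the polynomial method~\cite{BBCMW01}, the acceptance probability is a polynomial in $p$ of degree at most $4q$. It is bounded by $1$ on $[0,1]$, so by Bernstein's inequality its derivative on $[1/2,3/4]$ is $O(q)$. Hence $q=\Omega(\gamma^{-1})$.
\end{proof}

\section{Omitted proofs: convex kinetic energy}\label{app:qma}

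The notation of this appendix is independent of Section~\ref{sec:alg2}. All smooth steps and cutoffs are built from $e^{-1/x}$ with rational parameters, so they can be evaluated in polynomial time. Operator inequalities and expectations refer to quadratic forms.

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
Let
\[
K(p)=p^2-5+\frac{34}{8+p^2},\qquad A=K(\widehat p)+\widehat x^2 .
\]
We have $K''=2+34(6p^2-16)/(8+p^2)^3\ge15/16$. In the momentum representation $A=-\mathrm d^2/\mathrm dp^2+K(p)$, and it annihilates the positive function $(8+p^2)e^{-p^2/2}$. So $0$ is the lowest eigenvalue of $A$, and it is simple and isolated. In the position representation, the normalized ground state is
\[
\phi(x)\ \propto\ (9-x^2)e^{-x^2/2}.
\]

For small $\rho$, let $f$ be a smooth odd nondecreasing function that is $0$ on $[0,3-\rho]$ and $1$ on $[3+\rho,\infty)$, with $f'=O(1/\rho)$. The function $f\phi$ is odd, so we may define the odd function $v=A^{-1}f\phi$. Put
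\[
w=\tfrac12(f')^2,\qquad c=\langle f\phi|v\rangle-\langle\phi|w\phi\rangle .
\]
As $\rho\to0$, $f\phi$ has a nonzero limit in $L^2$, so the first term has a positive limit. The second term is $O(\rho)$, because $\phi(\pm3)=0$. Fix a rational $\rho$ with $c>0$.

Let $\chi$ be a smooth cutoff equal to $1$ near $0$, and put $r(x,t)=\chi(t)(tf(x)+t^2w(x))$. We choose the support of $\chi$ so small that $|r_{xx}|\le1$, and define
\[
U(x,t)=x^2+r(x,t)+C_0|t|^3 .
\]
All derivatives of $r$ are bounded, and $r_{tt}=r_{xt}^2=(f')^2$ at $t=0$. Hence $r_{tt}-r_{xt}^2\ge-O(|t|)$ uniformly. For a large integer $C_0$ we get $U_{xx}\ge1$ and $U_{tt}\ge U_{xt}^2$, so $U$ is convex.

Put $D_0(t)=A+tf+t^2(w+c)$. The difference $D(t)-D_0(t)-C_0|t|^3$ vanishes for $t$ near $0$, and its norm is $O(|t|^3)$ with a constant independent of $C_0$. By analytic perturbation theory, for small $t$ the lowest eigenvalue of $D_0(t)$ is
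\[
t\langle\phi|f\phi\rangle+t^2\big(\langle\phi|w\phi\rangle+c-\langle f\phi|v\rangle\big)+O(|t|^3)=O(|t|^3).
\]
For $t$ bounded away from $0$ it is at least $-O(|t|^3)$, since $f$ is bounded. Enlarging $C_0$ thus gives $D(t)\ge0$ for all $t$.

Using $A\phi=0$ and $Av=f\phi$, we find $\langle\phi|D_0(t)\phi\rangle=O(t^2)$. In $\langle\phi-tv|D_0(t)(\phi-tv)\rangle$, the terms of degree at most two cancel by the definition of $c$. This proves the two upper bounds.

It remains to compute $c$. The number $\langle f\phi|v\rangle$ is the maximum of $2\operatorname{Re}\langle g|f\phi\rangle-\langle g|Ag\rangle$ over odd $g$, and the deficit at $g$ is $\langle g-v|A(g-v)\rangle$. The operator $A$ differs from $\widehat p^2+\widehat x^2$ by a bounded operator, so $v$ lies in the domain of the latter. Restricting $g$ to the span of the first $k$ odd Hermite functions therefore loses $O(1/k)$. The restricted problem is a linear system whose matrix is bounded below by the gap of $A$. Its entries, and $\langle\phi|w\phi\rangle$, are explicit one-dimensional integrals. Quadrature computes them to inverse polynomial accuracy in polynomial time.
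\end{proof}

The reduction combines this lemma with the oscillator encoding of~\cite{GKP01} and the method of perturbation gadgets~\cite{KKR06}.

\begin{proof}[Proof of Theorem~\ref{thm:qma}]
By~\cite{BL08}, it is QMA-hard to estimate to additive error $\epsilon=1/\poly(N)$ the ground energy $\lambda$ of an $N$-qubit Hamiltonian
\[
P_Z(Z_1,\dots,Z_N)+P_X(X_1,\dots,X_N).
\]
Here $P_Z,P_X$ are real multilinear polynomials of degree two, and the absolute values of their coefficients sum to at most $J=\poly(N)$. We construct an instance on $n=3N$ coordinates with ground energy in $[\lambda,\lambda+\epsilon/2]$. Let $y_i,q_i$ denote position and momentum for the first $N$ coordinates.

\paragraph{Step 1:} encode the qubits. Let $s(u)=\operatorname{sign}\cos(\sqrt\pi u)$. On $L^2(\R)$ put $Z=s(y)$ and $X=s(q)$. The Fourier series of $s$ contains only odd multiples of $\sqrt\pi$. So $X$ is a strong limit of combinations of translations that reverse the sign of $s(y)$. Thus $XZ=-ZX$ and $X^2=Z^2=1$. It follows that
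\[
H_0=P_Z(s(y))+P_X(s(q)),
\]
with $s$ applied to each coordinate, is a direct sum of copies of the qubit Hamiltonian. Fix a unit vector $e_0\in C_c^\infty(-\frac12,\frac12)$ and put $e_1=Xe_0$. Then $Ze_0=e_0$, and $H_0$ has a normalized ground state $\xi_0$ in $\operatorname{span}\{e_0,e_1\}^{\otimes N}$.

\paragraph{Step 2:} smooth the encoding. Let $\rho$ be a new small parameter. Let $s_\rho:\R\to[-1,1]$ be smooth and equal to $s$ at distance more than $\rho$ from the jumps of $s$. Let $b_\rho:\R\to[0,1]$ be smooth and $\sqrt\pi$-periodic, equal to $1$ within distance $\rho$ of the jumps and to $0$ beyond distance $2\rho$. We choose both with $k$-th derivatives $O_k(\rho^{-k})$. Put
\[
F_Z(y)=P_Z(s_\rho(y))+2J\sum_ib_\rho(y_i),
\]
define $F_X$ in the same way from $P_X$, and let $H_1=F_Z(y)+F_X(q)$. Then $\|H_1\|=O(NJ)$ and
\[
H_0\le H_1\le H_0+4J\sum_i\big(b_\rho(y_i)+b_\rho(q_i)\big).
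\]
On one coordinate, $b_\rho(y)$ and $b_\rho(q)$ commute with $X$ and $Z$. Their expectations in $\xi_0$ therefore equal those in $e_0$. These are $O(\rho)$, since $e_0$ is a Schwartz function.

In the expansion of $\xi_0$, replace $e_1$ by $\widetilde e_1=s_\rho(q)e_0$ and normalize. Call the result $\xi$. We have $\|\widetilde e_1-e_1\|=O(\sqrt\rho)$, so $\|\xi-\xi_0\|=O(N\sqrt\rho)$ when $N\sqrt\rho$ is small. For a suitable $\rho=1/\poly(N)$ we obtain
\begin{equation}\label{eq:H1}
H_1\ge\lambda,\qquad\langle\xi|H_1\xi\rangle\le\lambda+O(N^2J\sqrt\rho)\le\lambda+\epsilon/4 .
\end{equation}
List the operators $y_1,\dots,y_N,q_1,\dots,q_N$ as $B_1,\dots,B_{2N}$. Any product $B$ of at most three of them satisfies
\begin{equation}\label{eq:moments}
\|B\xi\|\le O(\rho^{-3})\,(1+O(\sqrt\rho))^N\le\poly(N),
\end{equation}
as one sees by bounding each tensor factor separately.

\paragraph{Step 3:} restore convexity. Attach a new coordinate to each $B_j$, and let $D_j$ be the operator of Lemma~\ref{lem:gadget} on that coordinate. For $j>N$, conjugate $D_j$ by the Fourier transform, and transform $\phi,v$ accordingly. Since $K$ is even, this exchanges position and momentum. For $\gamma\ge1$ and $0<\nu<1$, define
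\[
H_2=H_1+\gamma\nu^{-2}\sum_{j=1}^{2N}D_j(\nu B_j).
\]
Write $x_j,p_j$ for the new positions and momenta. Then $H_2=C_1+C_2$, where
\begin{align*}
C_1&=F_X(q)+\gamma c\|q\|^2+\gamma\nu^{-2}\sum_{i=1}^N\big(U(p_{N+i},\nu q_i)+K(p_i)\big),\\
C_2&=F_Z(y)+\gamma c\|y\|^2+\gamma\nu^{-2}\sum_{i=1}^N\big(U(x_i,\nu y_i)+K(x_{N+i})\big).
\end{align*}
Choose $\gamma=\poly(N)$ so that $\gamma c$ exceeds $1$ and the norms of the Hessians of $F_X$ and $F_Z$. Then $C_1$ and $C_2$ are convex. For $\nu=1/\poly(N)$ they also obey the growth bounds of the theorem. Since $D_j\ge0$, we have $H_2\ge\lambda$.

\paragraph{Step 4:} exhibit a state of low energy. Let $\Phi_0=\phi^{\otimes2N}$, and let $\Phi_k$ be the same product with its $k$-th factor replaced by $v$. Put
\[
\Psi=\xi\otimes\Phi_0-\nu\sum_{k=1}^{2N}B_k\xi\otimes\Phi_k .
\]
Then $\|\Psi\|\ge1$, and $\|\Psi-\xi\otimes\Phi_0\|\le\nu\poly(N)$ by~\eqref{eq:moments}. Here and below, the polynomials do not depend on $\nu$.

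Fix $j$, and split $\Psi$ into $\xi\otimes\Phi_0-\nu B_j\xi\otimes\Phi_j$ and the terms with $k\ne j$. The operator $D_j(\nu B_j)$ does not act on the other new coordinates, and $v\perp\phi$. Hence there are no cross terms between these pieces. Diagonalizing $B_j$ and applying Lemma~\ref{lem:gadget} and~\eqref{eq:moments} gives
\begin{align*}
\langle\Psi|D_j(\nu B_j)\Psi\rangle
&\le C\big\langle\xi\big|(|\nu B_j|^3+|\nu B_j|^5)\xi\big\rangle
+C\nu^2\|v\|^2\sum_{k\ne j}\big\langle B_k\xi\big|(|\nu B_j|^2+|\nu B_j|^3)B_k\xi\big\rangle\\
&\le\nu^3\poly(N).
\end{align*}
With~\eqref{eq:H1} and $\|H_1\|=O(NJ)$, this bounds the Rayleigh quotient of $\Psi$ for $H_2$ by $\lambda+\epsilon/4+\nu\poly(N)$.

Finally, replace $c$ in $C_1,C_2$ by a rational number in $[c,c+\nu]$, which Lemma~\ref{lem:gadget} lets us compute. This preserves convexity and the bound $H_2\ge\lambda$. By~\eqref{eq:moments}, it raises the Rayleigh quotient by at most $\nu\poly(N)$. A sufficiently small $\nu=1/\poly(N)$ places the ground energy in $[\lambda,\lambda+\epsilon/2]$. An estimate of it to error $\epsilon/2$ then gives $\lambda$ to error $\epsilon$.
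\end{proof}

\end{document}
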